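# How Long Can a Bandit Policy Keep Its Design Ill-Conditioned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual linear bandit, the policy picks each row of the design matrix from $K$ random feature vectors in $\mathbb R^d$. Li, Yang and Narisetty base their analysis on the principle that the design eventually becomes well conditioned whatever the policy does. We ask how long the worst policy can postpone this, and answer the question for Gaussian features. First, the burn-in for the restricted eigenvalue condition is lengthened by an explicit factor, asymptotic to $K^2/\pi$. Second, and mainly, the worst least eigenvalue of the Gram matrix after $d+r-1$ rounds is $d^{-1-\gamma_r}$ up to logarithmic factors, where $\gamma_r$ is the value of a finite-dimensional convex program. With two arms, $\gamma_r=0$, as for independent rows. With three or more arms, $\gamma_r>0$ for every $r$, and the conditioning of independent rows is recovered, up to logarithmic factors, only after $(c_K+o(1))\log\log d$ additional rounds. We identify $c_K$. For square designs the order is found up to constants; with three arms it is $d^{-2\sqrt3/\pi}$.

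## 1 Introduction

Data from online advertising and adaptive medical studies are collected by a decision rule, which sees several candidate feature vectors and records a response for only one. Regression on such data is reliable when the selected features are well spread. Proofs of this property usually depend on the rule. Li, Yang and Narisetty (2021, Proposition 3) take a different route. They argue that anti-concentration of the candidates forces a restricted eigenvalue condition under *every* rule, after a burn-in period that depends on the number $K$ of arms. This is what starts their $\ell_1$-confidence ball algorithm without forced sampling.

We ask how long this burn-in really is. If a policy uses its $K$ choices to keep the design degenerate, how many rounds does it gain over independent sampling? We take independent standard Gaussian candidates, for which sharp answers are possible.

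For the restricted eigenvalue over a support of size $s$, the delay is multiplicative. The threshold moves from $18s\log(d/s)$ to $18s\log(d/s)/\kappa_K$, where $\kappa_K\sim\pi/K^2$. An $\ell_1$-ball around the LASSO that is valid under all policies must be inflated by a factor of the same order.

Our main results concern the ordinary least eigenvalue at the moment the design acquires full rank. The Gram matrix $G_d$ of $d$ independent rows has least eigenvalue of order $1/d$. We prove the following.

- With two arms, no policy can lower this order.
- With three arms, a policy can lower it to $d^{-2\sqrt3/\pi}\approx d^{-1.103}$, and no further. We find the exponent for every $K$.
- With three or more arms, no bounded number of additional rounds repairs the loss. We find the exponent after each additional round, and show that $(c_K+o(1))\log\log d$ rounds are necessary and sufficient.

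The proof reduces the evolution of the small singular values to a deterministic control problem. The edge of the bulk spectrum acts as a reflecting boundary, and the optimal control pulls singular values away from it one after another. The main technical step is to make this reduction for all policies at once, down to eigenvalues polynomially smaller than $1/d$.

Section 2 sets up the model and treats the restricted eigenvalue. Section 3 states the main results, describes the worst policy and reviews related work. The appendices contain the proofs.

## 2 Problem Formulation

In round $t$, a policy observes $X_{1,t},\dots,X_{K,t}\in\mathbb R^d$ and selects an arm $\hat a_t$. Let $X_t\in\mathbb R^{t\times d}$ have the selected vectors as its rows, and put $G_t=X_t^TX_t$ and $\hat\Sigma_t=G_t/t$.

### 2.1 Assumptions

**Assumption 1.** The vectors $X_{a,t}$ are independent $N(0,I_d)$. There is a filtration $(\mathcal F_t)$ such that $(X_{a,t})_{a\le K}$ is independent of $\mathcal F_{t-1}$, and both $(X_{a,t})_{a\le K}$ and $\hat a_t$ are $\mathcal F_t$-measurable.

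Thus a policy may randomize, use past rewards and know the reward parameter, but it cannot see future features. The number $K\ge2$ is fixed and $d\to\infty$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $K$ and may change from line to line.

Throughout, $g_a$ and $g_{a,i}$ are independent standard normal variables. Put
$$\kappa=\kappa_K=\mathbb E\min_{a\le K}g_a^2,\qquad m=m_K=\mathbb E\max_{a\le K}g_a^2 .$$
As $K\to\infty$, the variable $K\min_a|g_a|$ converges with all moments to an exponential variable of mean $\sqrt{\pi/2}$, so $\kappa_K\sim\pi/K^2$. If $\varphi$ and $\Phi$ are the normal density and distribution function, integration by parts gives
$$m_K=1+4K(K-1)\int_0^\infty x\varphi(x)^2(2\Phi(x)-1)^{K-2}\,dx .$$
In particular,
$$m_2=1+\frac2\pi<2<1+\frac{2\sqrt3}{\pi}=m_3 .$$

**Remark 1.** Assumption 2(b) of Li et al. requires $P(\langle X_{a,t},v\rangle^2\le h)\le\zeta h$ for all unit $v$ and $h>0$. No distribution satisfies this when $d\ge2$: averaging over $v$ in a circle gives a probability of order at least $\sqrt h$ as $h\to0$. Gaussian features satisfy the version with $\sqrt h$ on the right. With that correction, their argument gives a restricted eigenvalue of order $K^{-2}$ rather than $K^{-1}$.

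### 2.2 Burn-in for the Restricted Eigenvalue

Fix $I\subseteq[d]$ with $|I|=s$, and let $\mathbb C(I)=\{v:\|v_{I^c}\|_1\le3\|v_I\|_1\}$. The best constant in Definition 3 of Li et al. is
$$\phi_t=\min_{0\ne v\in\mathbb C(I)}\frac{(s\,v^T\hat\Sigma_tv)^{1/2}}{\|v\|_1}.$$

**Theorem 1.** *Suppose that $s/d\to0$ and $t/(2s\log(d/s))\to\tau\in(0,\infty]$. Uniformly over policies,*
$$\phi_t\ge\tfrac14\big(\sqrt\kappa-3/\sqrt\tau\big)_+-o_P(1).$$
*The policy that minimizes $|\langle X_{a,t},\mathbf 1_I\rangle|$ over $a$ attains this limit.*

So the condition holds under every policy once $t$ exceeds $18s\log(d/s)/\kappa$ by a fixed factor, and can fail before that time. Now let the rewards be $X_t\beta+\epsilon$, with independent $\sigma$-sub-Gaussian errors that are independent of the features and drawn after each choice. Let $\hat\beta$ minimize $\|X_t\beta+\epsilon-X_tv\|_2^2/(2t)+\lambda\|v\|_1$ over $v$.

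**Corollary 1.** *Suppose that $s/d\to0$, $t/(s\log d)\to\infty$ and $\lambda\ge5\sigma\sqrt{m\log d/t}$. For every policy and every $s$-sparse $\beta$,*
$$\|\hat\beta-\beta\|_1\le(48+o_P(1))\,s\lambda/\kappa .$$
*For some policy and some $s$-sparse $\beta$, the error is at least $(1-o_P(1))\,s\lambda/\kappa$.*

## 3 The Least Eigenvalue near Full Rank

### 3.1 The Exponents

For $w\in[0,\infty)^r$ and $0\le j\le r$, define
$$H_j(w)=\mathbb E\max_{a\le K}\sum_{i\le j}w_i\,(g_{a,i}^2-2),$$
so that $H_0=0$. The exponents are
$$\gamma_r=\min_{w\ge0,\ \sum_iw_i=1}\ \ \max_{0\le j\le r}H_j(w). \tag{1}$$
Each $H_j$ is convex, and $\gamma_1=(m-2)_+$.

**Proposition 1.** *If $K=2$, then $\gamma_r=0$ for all $r$. If $K\ge3$, the equation*
$$\mathbb E\max_{a\le K}\sum_{i\ge0}q^i(g_{a,i}^2-2)=0 \tag{2}$$
*has a unique root $q=q_K\in(0,1)$, and $cq^r\le\gamma_r\le Cq^r$ for all $r\ge1$.*

### 3.2 The Staggered Selection Policy

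Put $L=\lceil\log d\rceil$. For $t\le d$, write $k=d-t$ for the dimension of the kernel of $X_t$. We divide the rounds into blocks. A block that starts at $k$ has $n=\lfloor k/L^2\rfloor$ rounds, and its *duration* is $\delta=n/k$. The blocks begin at $t=0$ and stop at the first block end $t_*$ with $k<L^{11}$. There are at most $2L^3$ blocks, and their durations sum to at most $\log d$.

A *rule* selects $\hat a$ from an array $(g_{a,i})_{a\le K,\,i\le r}$, using only the absolute values of its entries and independent randomization. Its *profile* is $\nu=(\mathbb E g_{\hat a,i}^2)_{i\le r}$.

**Lemma 1.** *There are weights $\theta_0,\dots,\theta_r\ge0$ summing to one, and profiles $\nu^{(0)},\dots,\nu^{(r)}$, such that*
$$\sum_{j\ge i}\theta_j(\nu^{(j)}_i-2)\ge\gamma_r-1/L\qquad\text{for }1\le i\le r .$$

> **Algorithm 1: Staggered selection.**
>
> 1. Pull arm 1 until the first block end with $k\le d/4$. Set $y=0\in\mathbb R^r$.
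> 2. Let $\Lambda$ be the total duration of the remaining blocks. Group them into consecutive phases $j=0,\dots,r$ of durations $\theta_j\Lambda+O(L^{-2})$.
> 3. At the start of a block, compute the right singular vectors for the $r$ smallest nonzero singular values of the design. Label them $u_1,\dots,u_r$, giving smaller singular values to indices with larger $y_i$.
> 4. In each round of a block in phase $j$, apply a rule with profile $\nu^{(j)}$ to the array $(\langle X_{a,t},u_i\rangle)$. After the block, set $y_i\leftarrow\big(y_i+\delta(\nu^{(j)}_i-2)\big)_+$.
> 5. After round $t_*$, pull arm 1.

### 3.3 Eigenvalue Analysis

**Theorem 2.** *The following hold with probability $1-o(1)$, uniformly in $1\le r\le\log d$.*

*(i) Under any policy, $\lambda_{\min}(G_{d+r-1})\ge d^{-1-\gamma_r}(\log d)^{-C}$. The probability bound is uniform over policies.*

*(ii) Under Algorithm 1, $\lambda_{\min}(G_{d+r-1})\le d^{-1-\gamma_r}(\log d)^{C}$.*

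For independent rows the least eigenvalue has order $r^2/d$. Since $\lambda_{\min}(G_t)$ is nondecreasing in $t$, Theorem 2 and Proposition 1 give the length of the delay.

**Corollary 2.** *Let $K\ge3$, fix $\varepsilon\in(0,1)$, and put*
$$r_*=\frac{\log\log d}{\log(1/q_K)} .$$
*If $t\ge d+r_*$, every policy has $\lambda_{\min}(G_t)\ge d^{-1}(\log d)^{-C}$ with probability $1-o(1)$. If $t\le d+(1-\varepsilon)r_*$, some policy has $\lambda_{\min}(G_t)\le d^{-1}\exp\{-c(\log d)^\varepsilon\}$ with probability $1-o(1)$.*

For square designs we can remove the logarithmic factors.

**Theorem 3.** *Let $\lambda_*=d^{-\max\{1,\,m-1\}}$. For each $\varepsilon>0$ there is $x=x(K,\varepsilon)$ such that, for all large $d$, every policy satisfies $P(\lambda_{\min}(G_d)\ge\lambda_*/x)\ge1-\varepsilon$, and some policy satisfies $P(\lambda_{\min}(G_d)\le x\lambda_*)\ge1-\varepsilon$.*

**Remark 2.** The worst policies ignore the rewards. With noise variance $\sigma^2$, least squares on their data therefore has conditional mean squared error $\sigma^2\operatorname{tr}G_t^{-1}\ge\sigma^2/\lambda_{\min}(G_t)$. The results also apply to least squares on a known support of size $s\to\infty$, with $s$ in place of $d$, because Assumption 1 is preserved when coordinates are dropped.

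### 3.4 Comparisons with Existing Literature

#### 3.4.1 Adaptively Collected Designs

The question comes from the policy-independent bound of Li et al. (2021). Ren and Zhou (2020) and Lee, Hwang and Oh (2025) establish eigenvalue conditions for the designs of particular learning algorithms. These works allow much more general features than we do. They give sufficient sample sizes, whereas we determine the worst case in the Gaussian model. We make no claim about the regret of their algorithms.

The closest model is that of Manikantan and Bhattacharjee (2026) and Singhvi, Zou and Bhattacharjee (2026). For Gaussian candidates and $t$ proportional to $d$, they show that adaptive selection preserves the Marchenko–Pastur bulk, and the first paper also studies outliers caused by selection. Like Singhvi et al., we use the fact that the law of a selected row is at most $K$ times the Gaussian measure. Limits for the spectrum of $G_t/d$ do not resolve the eigenvalues considered here, which are of order $d^{-2}$ or smaller on that scale, up to logarithms.

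#### 3.4.2 Random Matrices and Choice

The order $r^2/d$ for independent rows is classical; see Edelman (1988) and Rudelson and Vershynin (2009). Han and Xu (2015) study Gaussian matrices whose rows are erased by an adversary who sees the whole matrix. Such an adversary can find a square submatrix with an exponentially small singular value; see Shmalo (2026). A union bound over the $K^d$ selections likewise gives only an exponentially small lower bound in our problem. The polynomial bounds above rely on the choices being made in sequence.

Online choice has been studied for load balancing (Azar et al., 1999) and for the norm of signed sums of random matrices (Kunisky and Zhang, 2023). We know of no earlier result on its effect on the least singular value of a nearly square matrix.

Theorem 1 uses Gordon's inequality, a standard route to restricted eigenvalues (Raskutti, Wainwright and Yu, 2010). Only the treatment of the selection and the matching policy are new there. The potential in Theorem 3 is a variant of the barrier method of Batson, Spielman and Srivastava (2012), used in expectation as in Srivastava and Vershynin (2013).

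### 3.5 Proof Sketch for the Main Result

For $t<d$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $(X_tX_t^T)^{-1}$, and measure time by $\log(d/k)$. Under every policy the bulk of these eigenvalues ends near $d/k^2$, so the logarithm of its edge moves at speed $2$. The logarithm of an eigenvalue far above the edge moves at a speed $\nu_i$, the second moment of the selected row along the corresponding singular vector. Since $\nu_i\le m$, an eigenvalue can escape only if $m>2$, that is, only if $K\ge3$.

An eigenvalue that has not escaped is carried along by the edge at no cost to the policy. The heights $y_i=\log_+(\mu_ik^2/d)$ therefore obey $\dot y_i=\nu_i-2$ with reflection at zero. When $j$ of them are positive, $\sum_iw_iy_i$ grows at rate at most $H_j(w)$. This gives (1), and Algorithm 1 follows the dual solution. Finally, each row after the $d$-th removes one escaped eigenvalue.

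## Appendix A: Proof of Theorem 1

We use Gaussian concentration throughout: a 1-Lipschitz function of a standard Gaussian vector has variance at most one, and deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.

We also use the following inequality of Gordon (1985). Let $U_{ij}$ and $V_{ij}$ be centered Gaussian processes. Suppose that $\mathbb E(U_{ij}-U_{i'j'})^2\ge\mathbb E(V_{ij}-V_{i'j'})^2$ always, with equality when $i=i'$. Then $\mathbb E\min_i\max_jU_{ij}\le\mathbb E\min_i\max_jV_{ij}$.

**Lower bound.** Let $\mathbf X$ be the $Kt\times d$ matrix of all candidates, and let $\mathcal V$ be the set of unit vectors in $\mathbb C(I)$. For $\pi\in[K]^t$ and a unit vector $u\in\mathbb R^t$, let $u^\pi\in\mathbb R^{Kt}$ place $u$ on the rows selected by $\pi$. Take $i=(\pi,v)$ and $j=u$, and compare
$$V_{ij}=\langle u^\pi,\mathbf Xv\rangle,\qquad U_{ij}=\langle g,u^\pi\rangle+\langle h,v\rangle ,$$
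where $g,h$ are independent standard Gaussian vectors. The increment variances differ by $2(1-\langle u^\pi,u'^{\pi'}\rangle)(1-\langle v,v'\rangle)\ge0$. Writing $X^\pi$ for the selected design, we obtain
$$\mathbb E\min_{\pi}\min_{v\in\mathcal V}\|X^\pi v\|_2\ge\mathbb E\Big(\sum_{l\le t}\min_ag_{a,l}^2\Big)^{1/2}-\mathbb E\max_{v\in\mathcal V}\langle h,v\rangle .$$
The first term is at least $\sqrt{\kappa t}-1$. Put $\eta=\sqrt{2\log(d/s)}$. For $v\in\mathcal V$,
$$\langle h,v\rangle\le\|h_I\|_2+3\sqrt s\,\eta+\|(|h|-\eta)_+\|_2 .$$
Since $\mathbb E(|h_1|-\eta)_+^2\le e^{-\eta^2/2}=s/d$, the second term is at most $(3\eta+2)\sqrt s$. The double minimum is 1-Lipschitz in $\mathbf X$, and $\|v\|_1\le4\sqrt s$ on $\mathcal V$. This proves the lower bound.

**Attainment.** Let $v_0=\mathbf 1_I/\sqrt s$ and $y=X_tv_0$. Under the stated policy, $\|y\|_2^2/t\to\kappa$ in probability. The components of the rows orthogonal to $v_0$ are standard Gaussian and independent of $y$.

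Let $Z$ consist of the columns outside $I$, and put $h=Z^Ty/\|y\|_2$. Let $J$ index the $p=\lceil s\log(d/s)\rceil$ largest values of $|h_j|$. As $p\to\infty$ and $\log(d/p)\sim\log(d/s)$, all these values exceed $(1-o_P(1))\eta$. Define $v_1=-(3\sqrt s/p)\operatorname{sign}(h)\mathbf 1_J$. Then
$$\|v_1\|_1=3\sqrt s,\qquad\|v_1\|_2\to0,\qquad-\langle h,v_1\rangle\ge(3-o_P(1))\sqrt s\,\eta .$$
Given $y$, the part of $Z$ orthogonal to $y$ is independent of $h$. Hence the component of $Zv_1$ orthogonal to $y$ has norm $o_P(\sqrt t)$.

Take $v=v_0+\theta v_1\in\mathbb C(I)$, with $\theta=\min\{1,\|y\|_2/|\langle h,v_1\rangle|\}$. If $\theta<1$, then $\|X_tv\|_2=o_P(\sqrt t)$ and $\|v\|_1\ge\sqrt s$. If $\theta=1$, then $\|v\|_1=4\sqrt s$ and $\|X_tv\|_2/\sqrt t\le\sqrt\kappa-3/\sqrt\tau+o_P(1)$. ∎

**Proof of Corollary 1.** By concentration, with probability $1-o(1)$ every column of $X_t$ has squared norm at most $2mt$, whatever the selection. The exponential supermartingale bound shows that this event and $\|X_t^T\epsilon\|_\infty>\lambda t/2$ occur together with probability at most $2d\exp\{-\lambda^2t/(16m\sigma^2)\}=o(1)$.

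When $\|X_t^T\epsilon\|_\infty\le\lambda t/2$, the basic LASSO inequality (Li et al., Lemma 3) gives $v=\hat\beta-\beta\in\mathbb C(I)$ and $v^T\hat\Sigma_tv\le3\lambda\|v\|_1$, where $I$ contains the support of $\beta$. So $\|v\|_1\le3s\lambda/\phi_t^2$, and Theorem 1 gives the upper bound.

For the lower bound, use the policy above and $\beta=(s\lambda/\kappa)\mathbf 1_I$. If $\hat\beta_j\le0$ for some $j\in I$, the claim is immediate. Otherwise the optimality conditions give
$$v_0^T\hat\Sigma_t(\beta-\hat\beta)=\lambda\sqrt s-y^T\epsilon/t=(1-o_P(1))\lambda\sqrt s .$$
Also $\|\hat\Sigma_tv_0\|_\infty\le\|y\|_2^2/(t\sqrt s)+O_P(\sqrt{\log d/t})=(\kappa+o_P(1))/\sqrt s$. Hölder's inequality finishes the proof. ∎

## Appendix B: Proof of Theorem 2

### B.1 Proofs of Proposition 1 and Lemma 1

If $K=2$, then $H_j(w)\le(m-2)\sum_{i\le j}w_i\le0$, so $\gamma_r=0$.

Let $K\ge3$. Bounding a maximum of centered variables by the square root of their sum of squares gives
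$$\mathbb E\max_a\sum_iw_ig_{a,i}^2\le\sum_iw_i+\sqrt{2K}\,\|w\|_2 . \tag{3}$$
The left side of (2) is continuous in $q$. It equals $m-2>0$ at $q=0$, and it is negative near $q=1$ by (3). Let $q$ be any root.

For the upper bound take $w_i=q^{r-i}$, whose sum is at least one. Since $\sum_{l\ge j}q^l(g_{a,l}^2-2)\ge-2q^j/(1-q)$, equation (2) gives
$$H_j(w)=q^{r-j}\,\mathbb E\max_a\sum_{l<j}q^l(g_{a,l}^2-2)\le\frac{2q^r}{1-q}.$$

For the lower bound, let $\hat a$ attain the maximum in (2), and put $\nu_l=\mathbb Eg_{\hat a,l}^2$ for $l\ge0$. Then $\sum_lq^l(\nu_l-2)=0$. Exchanging two coordinates before applying this rule cannot improve its expected objective, so $\nu_l$ is nonincreasing. By (3), $\sum_{l<n}\nu_l\le n+\sqrt{2Kn}$. Hence $\lim_l\nu_l\le1$, and consequently $\nu_0>2$. Consider
$$P_n=\sum_{l\le n}q^l(\nu_l-2)=\sum_{l>n}q^l(2-\nu_l).$$
The first expression is positive if $\nu_n\ge2$, and the second is positive otherwise. The second is also at least $q^{n+1}/2$ for large $n$. Thus $P_n\ge cq^n$ for all $n\ge0$.

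For any probability vector $w$, applying the same rule with reversed coordinates gives $H_j(w)\ge\sum_{i\le j}w_i(\nu_{j-i}-2)$. Therefore
$$\sum_{j=1}^rq^jH_j(w)\ge\sum_{i=1}^rw_iq^iP_{r-i}\ge cq^r ,$$
and $\gamma_r\ge cq^r$. The two bounds hold for every root, so the root is unique. This proves Proposition 1.

The profiles form a convex set, since rules can be mixed. Let $\mathcal U$ be the convex hull of the vectors $((\nu_i-2)\mathbf 1\{i\le j\})_{i\le r}$ over all profiles $\nu$ and $0\le j\le r$. Its support function at $w\ge0$ is $\max_jH_j(w)$. The minimax theorem gives $\sup_{v\in\mathcal U}\min_iv_i=\gamma_r$. Choose $v$ within $1/L$ of the supremum, and collect the terms with the same $j$ in a convex representation of $v$. This proves Lemma 1. ∎

### B.2 Adding Rows

For $t\le d$, let $A_t=(X_tX_t^T)^{-1}$, which exists almost surely. We write $\mu_i(\cdot)$ for the $i$-th largest eigenvalue, and set it to zero if $i$ exceeds the size of the matrix.

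Condition on $\mathcal F_t$ and use bases of singular vectors, so that $A=A_t=\operatorname{diag}(\mu_1,\dots,\mu_t)$. After $n\le k$ further rounds,
$$X_{t+n}=\begin{pmatrix}A^{-1/2}&0\\ Z&Y\end{pmatrix},\qquad Z\in\mathbb R^{n\times t},\quad Y\in\mathbb R^{n\times k}.$$
Block inversion gives
$$A'=A_{t+n}=(A\oplus0)+V\Gamma^{-1}V^T,\qquad V=\begin{pmatrix}-A^{1/2}Z^T\\ I_n\end{pmatrix},\quad\Gamma=YY^T. \tag{4}$$
In particular, each $\mu_i$ is nondecreasing in time. For each fixed sequence of $n$ arms, $(Z\ \,Y)$ is a standard Gaussian matrix.

When $n=1$, we write $g$ for the row of $Z$ and $\rho^2$ for $\Gamma$. For each fixed arm, $g$ is standard Gaussian and $\rho^2$ is an independent $\chi_k^2$ variable. The expectation of a nonnegative function of the selected row is at most $K$ times its value for a fixed arm.

**Lemma 2.** *Let $T_t=1+\operatorname{tr}A_t$. Then $\mathbb E[T_{t+1}^{1/4}\mid\mathcal F_t]\le(1+C/k)T_t^{1/4}$ for $t<d$. Consequently, $P(\|X_d^{-1}\|>d^C)\le1/d$ for every policy and every $d\ge2$.*

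*Proof.* By (4), $T_{t+1}=T_t(1+\zeta)$ with $\zeta=(1+g^TAg)/(T_t\rho^2)$. If $k\ge3$, then $\mathbb E\zeta\le K/(k-2)$. If $k\le2$, then $\mathbb E\zeta^{1/4}\le K\,\mathbb E(\chi_k^2)^{-1/4}<\infty$. Iterate and apply Markov's inequality. ∎

### B.3 Estimates for One Block

At a block boundary, define
$$b=\frac{L^7d}{k^2},\qquad B=A(A+Lb)^{-1},\qquad D=\operatorname{tr}B,\qquad F=\log\det\Big(I+\frac{A}{Lb}\Big).$$
Then $0\preceq B\preceq I$ and $D\le F$. Primes denote values at the end of the block.

Write $A\oplus0=A_1\oplus A_2$, where $A_1$ contains the eigenvalues above $b/2$. Each of them contributes at least $1/(3L)$ to $D$, so $A_1$ has size $p\le3LD$. Let $Z_1$ be the corresponding columns of $Z$, and put
$$M=\frac{Z_1^TZ_1}{n},\qquad R=V^T\big((A\oplus0)+Lb\big)^{-1}V=ZBZ^T+\frac{I_n}{Lb}.$$

**Lemma 3.** *Suppose that $d$ is large and $F\le k/L^7$ at the start of a block. With conditional probability at least $1-1/d$, the following hold for all $K^n$ selections in the block:*
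$$\|\Gamma/k-I\|\le C/L, \tag{5}$$
$$\|R\|\le Cn,\qquad\frac{\operatorname{tr}R}{n}=(1+O(1/L))D+\frac1{Lb}+O(L), \tag{6}$$
*and, for all $j\le L$, orthonormal $v_1,\dots,v_j\in\mathbb R^p$ and $w\ge0$,*
$$\sum_{i\le j}w_i\,v_i^TMv_i\le(1+C/L)\,\mathbb E\max_a\sum_{i\le j}w_ig_{a,i}^2 . \tag{7}$$

*Proof.* Fix a selection. The expected extreme singular values of $Y$ lie within $\sqrt n$ of $\sqrt k$, and Chevet's inequality gives $\mathbb E\|ZB^{1/2}\|\le\sqrt D+\sqrt n$ (see Vershynin, 2018). Also $\mathbb E\|ZB^{1/2}\|_F^2=nD$. These singular values and norms are 1-Lipschitz. Deviations of size $C\sqrt n$ therefore allow a union bound over all $K^n$ selections, with total failure probability at most $e^{-n}$.

Since $\sqrt{n/k}\le1/L$, we obtain (5). Since $D\le n$ and $1/(Lb)\le n$, we obtain $\|R\|\le Cn$. Finally, $\|ZB^{1/2}\|_F^2/n=D+O(\sqrt D+1)$ and $\sqrt D\le D/L+L$, which completes (6).

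For (7), let $z_{a,l}\in\mathbb R^p$ be the coordinates of candidate $a$ in round $l$ of the block. For $U\in\mathbb R^{p\times L}$, set
$$f(U)=\Big(\frac1n\sum_{l\le n}\max_a\|U^Tz_{a,l}\|_2^2\Big)^{1/2},\qquad f_0(U)=\big(\mathbb Ef(U)^2\big)^{1/2}.$$
The function $f$ is a seminorm, and $f_0$ is a norm with $f_0(U)\ge\|U\|_F$. The unit sphere of $f_0$ has a $1/L$-net, in that norm, of size at most $(3L)^{pL}$. At each net point, $f$ is $n^{-1/2}$-Lipschitz in the candidates, so it exceeds $1+1/L$ with probability at most $2e^{-n/(2L^2)}$.

As $p\le3k/L^6$, we have $pL\log(3L)\le n/(4L^2)$ for large $d$. Outside an event of probability $2e^{-n/(4L^2)}$, the bound thus holds on the whole net, and hence $f\le(1+1/L)(1-1/L)^{-1}f_0$ everywhere. Taking $\sqrt{w_i}\,v_i$ as the nonzero columns of $U$ gives (7). The failure probabilities sum to less than $1/d$, because $n\ge L^9/2$. ∎

### B.4 The Spectrum under an Arbitrary Policy

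**Proposition 2.** *With probability $1-o(1)$, uniformly over policies, (5) holds in every block and the following hold at every block end:*

*(a) $\mu_r\le Cb\,d^{\gamma_r}$ for all $r\le L$;*

*(b) $F\le Ck/L^8$;*

*(c) $\mu_L\ge c\,d/k^2$, provided $k\le d/4$.*

*Proof.* Initially $F=0$. Suppose that every block so far started with $F\le k/L^7$ and satisfied (5)–(7). We prove (a)–(c) with constants that do not depend on the number of blocks. For large $d$, part (b) then allows Lemma 3 to be applied to the next block. The total failure probability is at most $2L^3/d$.

*Step 1: separating the large eigenvalues.* Split the rows of $V$ into $V_1,V_2$ according to $A_1\oplus A_2$. Since $\|A_2\|\le b/2$, we have $V_2^TV_2\preceq2LbR$. By (5) and (6),
$$\|\Gamma^{-1/2}V_2^T\|^2\le C_1b/L .$$
Apply $\|x+y\|^2\le(1+\eta)\|x\|^2+(1+1/\eta)\|y\|^2$, with $\eta=4C_1/L$, to the quadratic form of $V\Gamma^{-1}V^T$. For large $d$ this gives
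$$A'\preceq A_1^{1/2}(I+\delta_1M)A_1^{1/2}\ \oplus\ bI,\qquad\delta_1=(1+C/L)\delta . \tag{8}$$

*Step 2: proof of (a).* Let $w$ attain the minimum in (1), and put $\Psi=\sum_{i\le r}w_i\log_+(\mu_i/b)$. For $0\le u\le1$, define
$$N(u)=A_1^{1/2}(I+u\delta_1M)A_1^{1/2},\qquad\psi(u)=\sum_{i\le r}w_i\log_+\frac{\mu_i(N(u))}{be^{2u\delta}} .$$
Then $\psi(0)=\Psi$. Since $b'=b(1-\delta)^{-2}\ge be^{2\delta}$, inequality (8) gives $\Psi'\le\psi(1)$.

The function $\psi$ is Lipschitz. Except at finitely many $u$, the ordered eigenvalues of $N(u)$ are differentiable and have a differentiable orthonormal system of eigenvectors $e_i$ (Kato, 1995, Chapter II). The vectors
$$v_i=\mu_i(N(u))^{-1/2}(I+u\delta_1M)^{1/2}A_1^{1/2}e_i$$
are orthonormal, and
$$\frac{d}{du}\log\mu_i(N(u))=\delta_1\,v_i^TM(I+u\delta_1M)^{-1}v_i\le\delta_1\,v_i^TMv_i .$$
Let $j$ be the number of indices $i\le r$ with $\mu_i(N(u))>be^{2u\delta}$. These are the first $j$ indices. By (7), for almost every $u$,
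$$\frac{d\psi}{du}\le\sum_{i\le j}w_i(\delta_1v_i^TMv_i-2\delta)\le\delta\big(H_j(w)+C/L\big)\le\delta(\gamma_r+C/L).$$
Summing over blocks gives $\Psi\le\gamma_r\log d+C$. As $\log_+(\mu_r/b)\le\Psi$, part (a) follows.

*Step 3: proof of (b).* Part (a) and Proposition 1 give $\mu_1\le d^Cb$ and $\mu_L\le Cb$. The first $L$ eigenvalues therefore contribute $O(L^2)$ to $F$. For each of the others, $x=\mu_i/(Lb)$ is at most $C/L$, so $\log(1+x)\le(1+C/L)x/(1+x)$. Hence
$$D\le F\le(1+C/L)D+CL^2 . \tag{9}$$

With $b$ held fixed, replacing $A$ by $A'$ increases $F$ by $\Delta=\log\det(I+\Gamma^{-1}R)$. By (5) and (6), the eigenvalues of $\Gamma^{-1}R$ are $O(L^{-2})$, and
$$\Delta=(1+O(1/L))\,\delta\Big(D+\frac1{Lb}\Big)+O(\delta L).$$
The same replacement changes $D$ to a value in $[D,D+\Delta]$, because both $x/(1+x)$ and $\log(1+x)-x/(1+x)$ are increasing.

Next we raise $b$ to $b'$. The derivative of $F$ with respect to $\log b$ is $-D$, and $D$ changes by a factor $1+O(\delta)$ over this range. Therefore
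$$F'=F+(1+O(\delta))\Delta-(2+O(\delta))\,\delta D .$$
Substitute (9) and put $\bar F=L^8F/k$. We obtain
$$\bar F'=(1+O(\delta/L))\bar F+(1+O(1/L))\frac nd+O\Big(\frac{\delta L^{10}}{k}\Big).$$
Over the blocks up to time $t$, we have $\sum\delta\le L$, $\sum n=t$ and $\sum\delta/k\le\sum(1/k'-1/k)\le2L^{-11}$. It follows that
$$c\,t/d-C/L\le\bar F\le C . \tag{10}$$
This proves (b).

*Step 4: proof of (c).* Consider a block that starts with $k\le d/2$. By (9) and (10), $D\ge ck/L^8\ge cL^3$. By (6),
$$\mu_L(R)\ge\frac{\operatorname{tr}R-L\|R\|}{n}\ge\frac{ck}{L^8}.$$
Since $V^TV\succeq LbR$, equation (4) gives
$$\mu_L(A')\ge\frac{\mu_L(V^TV)}{\|\Gamma\|}\ge\frac{cb}{L^7}=\frac{cd}{k^2}.$$
As $k'\ge k/2$, this proves (c). ∎

### B.5 Proof of Theorem 2

**Part (i).** At time $t_*$ we have $L^{11}/2\le k<L^{11}$. On the event of Proposition 2,
$$\sum_{i\ge r}\mu_i\le L\mu_r+2LbD\le Cd^{1+\gamma_r}. \tag{11}$$
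There remain $n=k+r-1\le2L^{11}$ rounds. Let $\mathcal E$ be the span of the kernel of $X_{t_*}$ and the right singular vectors associated with $\mu_1,\dots,\mu_{r-1}$. It has dimension $n$. Write the remaining rows as $(P\ \,Q)$ along $\mathcal E\oplus\mathcal E^\perp$, and put $A_\perp=\operatorname{diag}(\mu_r,\mu_{r+1},\dots)$.

Conditionally on $\mathcal F_{t_*}$, the square matrix $P$ is a design satisfying Assumption 1 in dimension $n$. Also $\mathbb E\|QA_\perp^{1/2}\|_F^2\le Kn\operatorname{tr}A_\perp$. By Lemma 2 and Markov's inequality, with conditional probability at least $1-2/n$,
$$\|P^{-1}\|\le n^C,\qquad\|QA_\perp^{1/2}\|^2\le Kn^2\operatorname{tr}A_\perp .$$

Suppose that $v=(v_1,v_2)\in\mathcal E\oplus\mathcal E^\perp$ satisfies $\|X_{d+r-1}v\|_2\le1$. The first $t_*$ rows give $\|A_\perp^{-1/2}v_2\|_2\le1$, and the remaining rows give $\|Pv_1+Qv_2\|_2\le1$. Thus
$$\|v_2\|_2^2\le\mu_r,\qquad\|v_1\|_2\le\|P^{-1}\|\big(1+\|QA_\perp^{1/2}\|\big).$$
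By (11), $\|v\|_2^2\le L^Cd^{1+\gamma_r}$, which proves (i).

**Part (ii).** Consider a block of Algorithm 1 with profile $\nu$. Let $\tilde Z\in\mathbb R^{n\times r}$ contain the coordinates of the selected rows along $u_1,\dots,u_r$, and let $\tilde A$ be the diagonal matrix of the corresponding eigenvalues of $A$.

Conditionally on the past, the rows of $\tilde Z$ are i.i.d. Their second moment matrix is $\operatorname{diag}(\nu)$, because the rule ignores signs. Their entries have fourth moments at most $3K$. Hence
$$P\big(\|\tilde Z^T\tilde Z/n-\operatorname{diag}(\nu)\|_F>1/L\big)\le3Kr^2L^2/n=O(L^{-5}).$$
With probability $1-o(1)$, this event occurs in no block and Proposition 2 holds. By (4) and (5), the principal submatrix of $A'$ on these $r$ coordinates then satisfies
$$\tilde A^{1/2}(I+\tilde Z^T\Gamma^{-1}\tilde Z)\tilde A^{1/2}\succeq\operatorname{diag}\big(\tilde A_{ii}\,e^{\delta(\nu_i-C/L)}\big). \tag{12}$$

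Let $y_{(1)}\ge\dots\ge y_{(r)}$ be the ordered entries of $y$. We claim that, at every block end from Step 1 of the algorithm onward,
$$\mu_i\ge\frac{cd}{k^2}\exp\Big(y_{(i)}-\frac CL\sum\delta\Big),\qquad i\le r,$$
where $c$ is the constant in Proposition 2(c) and the sum is over completed blocks. The claim holds initially by Proposition 2(c). Over one block, $d/k^2$ grows by the factor $e^{2\delta+O(\delta^2)}$. Interlacing, (12) and the labelling in the algorithm therefore give the claim with $y_i$ replaced by $y_i+\delta(\nu_i-2)$. Proposition 2(c) lets us take positive parts, which completes the induction.

At the start of phase $i$ we have $y_i\ge0$. By Lemma 1, at time $t_*$,
$$y_i\ge\Lambda\sum_{j\ge i}\theta_j(\nu_i^{(j)}-2)-C\ge\gamma_r\Lambda-C\qquad\text{for all }i\le r.$$
Since $\Lambda=\log d-O(\log L)$, we get $\mu_r(A_{t_*})\ge d^{1+\gamma_r}L^{-C}$. Finally, $G_{d+r-1}-G_d$ has rank at most $r-1$, so
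$$\lambda_{\min}(G_{d+r-1})\le\frac1{\mu_r(A_d)}\le\frac1{\mu_r(A_{t_*})}.$$
This proves (ii). ∎

## Appendix C: Proof of Theorem 3

We use (4) with $n=1$. One-step expectations are conditional on $\mathcal F_t$, and $k$ exceeds a large constant $k_0=k_0(K)$.

Let $Q=g^TBg+b$, where now $B\succeq0$ and $b\ge0$ are arbitrary and $\mathcal F_t$-measurable. Put $\bar Q=\operatorname{tr}B+b$. Diagonalizing $B$ and using (3), we find for the selected row that
$$\mathbb EQ\le\min\{m\bar Q,\ \bar Q+C\|B\|_F\}.$$
Since $\mathbb EQ^2\le C\bar Q^2$ and $\mathbb E(\rho^{-2}-1/k)^2\le Ck^{-3}$, Cauchy–Schwarz gives the first bound below. Comparison with a fixed arm gives the second:
$$\mathbb E\frac Q{\rho^2}\le\frac{\mathbb EQ}k+\frac{C\bar Q}{k^{3/2}},\qquad\mathbb E\frac{Q^2}{\rho^4}\le\frac{C\bar Q^2}{k^2}. \tag{13}$$
In particular, $T=1+\operatorname{tr}A$ satisfies
$$\mathbb ET'\le T\Big(1+\frac1k+\frac C{k^{3/2}}\Big)+\frac Ck\sqrt{T\|A\|}. \tag{14}$$

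### C.1 A Smoothed Operator Norm

For $\ell\ge1$, define
$$N_\ell(A)=\min_{z>\|A\|}z\,e^{J(z)/\ell},\qquad J(z)=\frac1z-\log\det(I-A/z).$$
The function $J$ is positive and decreasing. The minimizer $z$ satisfies
$$\frac1z+\sum_i\frac{\mu_i}{z-\mu_i}=\ell , \tag{15}$$
so $T/z\le\ell$. The inequality $-\log(1-x)\le x/\sqrt{1-x}$ and Cauchy–Schwarz give $J(z)\le\sqrt{\ell T/z}\le\ell$. Hence $\|A\|\le z\le N_\ell(A)\le ez$. Evaluating at the same $z$ shows that, when $(1-C/k)\ell\le\ell'\le\ell$,
$$N_{\ell'}(A)\le N_\ell(A)+\frac Ck\sqrt{N_\ell(A)\,T/\ell}. \tag{16}$$

**Lemma 4.** *If $1\le\ell\le k/16$, then*
$$\mathbb EN_\ell(A')\le N_\ell(A)\Big(1+\frac mk+\frac{C\ell}{k^2}+\frac C{k^{3/2}}\Big).$$

*Proof.* Let $z$ be the minimizer for $A$. For $y\ge0$, put
$$u(y)=\rho^{-2}\,V^T\big((1+y)z-(A\oplus0)\big)^{-1}V .$$
Let $y_*$ be the least $y\ge0$ with $u(y)\le1/2$. Then $(1+y_*)z>\|A'\|$, and the determinant lemma gives
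$$\frac{N_\ell(A')}{N_\ell(A)}\le(1+y_*)\big(1-u(y_*)\big)^{-1/\ell}\le1+2y_*+\frac{u(0)+2u(0)^2}{\ell}.$$

We can write $\rho^2u(y)=g^TB_yg+b_y$. By (15), $\operatorname{tr}B_y+b_y\le\ell$ and $\|B_y\|\le\omega:=\min\{\ell,1/y\}$. So (13) handles the terms in $u(0)$, and it remains to prove $\mathbb Ey_*\le C\ell/k^2$.

For a fixed arm, $\mathbb E\exp\{\rho^2u(y)/(4\omega)\}\le e^{\ell/(2\omega)}$. The event $\{y_*>y,\ \rho^2\ge k/2\}$ forces $\rho^2u(y)>k/4$. Its probability is therefore at most
$$Ke^{-k/(32\omega)}\le K\exp\{-k(y+1/\ell)/64\}.$$
The integral of this bound over $y\ge0$ is at most $C\ell/k^2$.

On $\{\rho^2<k/2\}$, use $u(y)\le u(0)/(1+y)$ to get $y_*\le2u(0)$. By (13) and Cauchy–Schwarz, this event contributes at most $C(\ell/k)e^{-ck}$. ∎

### C.2 The Bound for All Policies

Let $\alpha=(m-2)/3$. When $K=2$, we have $-1/5<\alpha<0$. Define
$$\eta_k=\begin{cases}k^\alpha/16,&K=2,\\ \max\{(k/d)^\alpha,\,k^{-1/5}\}/16,&K\ge3.\end{cases}$$
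In both cases,
$$\frac{k^{-1/5}}{16}\le\eta_k\le\frac1{16},\qquad\frac{\eta_k}{\eta_{k-1}}\le\Big(\frac k{k-1}\Big)^\alpha,\qquad\sum_{k\le d}\frac{\eta_k}k\le C .$$
The levels $\ell_k=k\eta_k$ satisfy $(1-C/k)\ell_k\le\ell_{k-1}\le\ell_k$.

Put $N=N_{\ell_k}(A_t)$ and $W=T_t/(k\eta_k^3)$. Lower the level using (16), and then add a row using Lemma 4. This gives
$$\mathbb EN'\le(1+m/k)N+C\eta_k(N+W)/k .$$
Next use (14), together with $\|A\|\le N$, $2+3\alpha=m$ and $(k\eta_k^3)^{-1/2}\le C\eta_k$. This gives
$$\mathbb EW'\le(1+m/k)W+C\eta_k(N+W)/k .$$

At $t=0$ we have $N+W\le C/(d\eta_d^3)$. Add the two recursions and iterate down to $k_0$ to obtain
$$\mathbb ET_{d-k_0}\le Cd^{m-1}\eta_d^{-3}\le C/\lambda_* .$$
Lemma 2, applied to the last $k_0$ rounds, yields $\mathbb ET_d^{1/4}\le C\lambda_*^{-1/4}$. Since $\lambda_{\min}(G_d)\ge1/T_d$,
$$P\big(\lambda_{\min}(G_d)<\lambda_*/x\big)\le Cx^{-1/4}.$$

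### C.3 A Matching Policy

For $K=2$, always pull arm 1. Then $d\,\lambda_{\min}(G_d)$ converges in distribution (Edelman, 1988).

For $K\ge3$, pull arm 1 in the first round. Afterwards, choose the candidate with the largest absolute projection on the right singular vector of the smallest nonzero singular value. By (4),
$$\mu_1'\ge\mu_1(1+\xi_k/\rho_k^2),$$
where $\xi_k$ is distributed as $\max_ag_a^2$, $\rho_k^2\sim\chi_k^2$, and all these variables are independent. For $k\ge5$, the logarithm of this factor has mean $m/k+O(k^{-2})$ and variance $O(k^{-2})$. The remaining factors are at least one.

Since $1/\mu_1(A_1)\sim\chi_d^2$, Chebyshev's inequality gives $\log\mu_1(A_d)\ge(m-1)\log d-O_P(1)$. As $\lambda_{\min}(G_d)=1/\mu_1(A_d)$, the proof is complete. ∎
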